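\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\that}{\hat{\theta}}
\newcommand{\eps}{\epsilon}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\Proof}{\noindent{\bf Proof}: }
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{Res}{Result}

\begin{document}
\begin{center}
{\Large {\bf On the existence of a best estimator for nonlinear regression models in the limit of small measurement error}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
Abstract
\end{center}

In this paper, we ask whether a nonlinear regression model with a fixed number of observations and a small unknown error scale $\sigma$ has a best estimator. The errors are independent, their means and variances are modelled, and the shape of their distribution is unknown at each design point. Proportional error models are the motivating case. An estimator of a scalar parameter is judged by its largest mean squared error over the error distributions.

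We show that, under two conditions on the design, a best estimator exists to order $\sigma^4$. It is the quasi likelihood estimator with a correction in the squared and cubed residuals. To this order its mean squared error is explicit and is the same for every error distribution. No measurable estimator improves on it at order $\sigma^4$ on any open set of parameter values, however small, and every estimator that matches it is equivalent to it. The competitors need not be smooth, unbiased or adjusted to a common bias. The local gains from shrinkage, which rule out such a theorem in classical second order theory, are therefore absent here. They return if $\sigma$ is known, or if the errors at a single design point are known to be symmetric.

Maximum likelihood, quasi likelihood, weighted least squares and data weighted least squares in general fall short already at order $\sigma^3$, by amounts that we compute. The design conditions are verified for the partial bleach method of thermoluminescence dating.

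\section{Introduction}
\label{introd}

When a data set is small but its measurements are accurate, it is natural to hold the sample size fixed and let the error scale $\sigma$ tend to zero. Kadane \cite{kadane} introduced this limit as a means of deciding which estimator ought to be used. Lockhart and Navaratna \cite{ln} applied it to the proportional error models of thermoluminescence dating. They considered maximum likelihood under normality (ML), quasi likelihood (QL), weighted least squares (WLS) and data weighted least squares (DWLS), and found that the four share a leading variance but differ in bias. This leaves open whether any estimator, among these or elsewhere, is best.

Existing theory suggests that none is. To first order, QL is optimal among linear estimating equations \cite{mccullagh}. In the linear model, least squares is optimal among estimators unbiased over a large class of distributions \cite{hansen,lei}. At the next order, a slight shrinkage towards any chosen value lowers the mean squared error near that value. Second order theorems have accordingly been of two kinds. The first kind compares estimators only after their biases have been removed or matched \cite{pw,ns,hhkn}. The second kind settles for admissibility or for a global minimax property, usually under a specified error distribution \cite{gs,levit}. The work closest to ours is that of Butler and Levit \cite{bl}, who treat a point on a manifold observed with small normal errors of known variance. Their optimal estimators depend on a prior distribution or on the parameter space as a whole.

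We show that the answer changes under the assumptions of Wedderburn \cite{wedderburn}, where only the mean and variance functions are specified and $\sigma$ is unknown. A single estimator then minimizes the worst case mean squared error to order $\sigma^4$ in every neighbourhood of the parameter space at once, among all estimators. This may be read as a second order Gauss--Markov theorem for nonlinear regression, with unbiasedness as a conclusion instead of a hypothesis. We know of no earlier theorem of this kind.

The reason is as follows. A gain of order $\sigma^4$ from shrinkage requires a bias of order $\sigma^2$. Since $\sigma$ is unknown, this bias has to be built from the size of the residuals. When the errors are skewed, the size of the residuals is correlated with the leading error of the estimator. The correlation costs order $\sigma^3$, which outweighs the gain.

In Section~\ref{models}, we set out the model, compute worst case mean squared errors and construct the new estimator. Its optimality, which is the main result (Result~\ref{main}), is established in Section~\ref{arbitrary}, where we also examine the role of each assumption. Section~\ref{large} treats large samples. Section~\ref{example} contains two examples, and Section~\ref{conclude} discusses the scope of the results. The central argument is given in the Appendix.

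\section{Nonlinear regression model and estimating equations}
\label{models}

We observe
\begin{equation}
\label{model}
y_i=f(x_i,\theta)+\sigma g(x_i,\theta)\eps_i,\qquad i=1,\dots,n,
\end{equation}
and wish to estimate a real valued function $\psi(\theta)$. Here $\sigma>0$ is unknown and $\theta$ lies in a bounded open set $\Theta\subset\mathbb{R}^p$. The choice $g=f$ gives proportional errors, and $g=1$ gives ordinary nonlinear regression. Write $f_i=f(x_i,\theta)$, $g_i=g(x_i,\theta)$, $f=(f_1,\dots,f_n)^T$ and $G=\diag(g_1,\dots,g_n)$. Let
\[
J_i=\nabla f_i/g_i,\qquad K_i=\nabla^2f_i/g_i,\qquad L_i=\nabla g_i/g_i,
\]
and let $J$ and $L$ be the $n\times p$ matrices with rows $J_i^T$ and $L_i^T$. We assume that $f_i$, $g_i$ and $\psi$ are infinitely differentiable near the closure $\overline\Theta$. On $\overline\Theta$ we assume that $g_i>0$, $\nabla\psi\neq0$, $f$ is one to one and $J$ has rank $p$. Put
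\begin{gather*}
J^+=(J^TJ)^{-1}J^T,\qquad Q=I-JJ^+,\\
z=(J^TJ)^{-1}\nabla\psi,\qquad v=Jz,\qquad \ell=Lz.
\end{gather*}
All of these are functions of $\theta$. The number $v_i$ is the influence of the $i$th error on the estimate, and $\sigma^2|v|^2$ is the usual leading variance.

Let $\Phi$ be the standard normal law on $\mathbb{R}^n$, and fix any $M>E_\Phi|\eps_1|^5$. Let $\cF$ be the class of laws under which the $\eps_i$ are independent,
\[
E\eps_i=0,\qquad E\eps_i^2=1,\qquad E|\eps_i|^5\le M,
\]
and replicates (observations with equal $x_i$) have identically distributed errors. The last requirement is not used in our upper bounds and it only strengthens the lower bounds, so it may be dropped. The third and fourth cumulants of $\eps_i$ are denoted by $\kappa_{3i}$ and $\kappa_{4i}$, and $\kappa>0$ is the supremum of $\kappa_{31}$ over $\cF$.

An estimator is any Borel function $\delta(y)$; in particular it does not involve $\sigma$ or $F$. Its mean squared error and its worst case mean squared error are
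\[
R(\delta,F)=E_F\{\delta(y)-\psi(\theta)\}^2,\qquad \Rbar(\delta)=\sup_{F\in\cF}R(\delta,F).
\]
Both are functions of $(\theta,\sigma)$.

With residuals $r_i=(y_i-f_i)/g_i$, the QL estimator $\that$ solves $\sum_i r_iJ_i=0$. The other three estimating equations of \cite{ln}, which refer to the case $g=f$, are listed in Table~\ref{four}. At $y=f(\theta)$ each equation has Jacobian $-J^TJ$. By the implicit function theorem, each has a root that is smooth in $y$ near $f(\overline\Theta)$ and equals $\theta$ at $y=f(\theta)$. We always use this root. Outside a neighbourhood of $f(\overline\Theta)$, the estimators that we construct may be defined in any bounded measurable way.

\subsection{Mean squared errors of smooth estimators}
\label{smooth}

We call an estimator {\em smooth} if it is bounded, is infinitely differentiable near $f(\overline\Theta)$, and satisfies
\begin{equation}
\label{taylor}
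\delta(f+Ge)=\psi+v^Te+e^TAe+\sum_{i,j,k}T_{ijk}e_ie_je_k+O(|e|^4),
\end{equation}
with $A=A(\theta)$ and $T=T(\theta)$ symmetric. We write $\|A\|^2=\sum_{i,j}A_{ij}^2$.

\begin{Res}
\label{risk}
For a smooth estimator, uniformly in $\theta\in\Theta$ and $F\in\cF$,
\begin{align*}
R(\delta,F)={}&\sigma^2|v|^2+2\sigma^3\sum_i\kappa_{3i}v_iA_{ii}
+\sigma^4\Big\{2\|A\|^2+(\tr A)^2+2z^T\nabla\tr A\\
&\qquad-4\sum_i\ell_iA_{ii}+\sum_i\kappa_{4i}(A_{ii}^2+2v_iT_{iii})\Big\}+O(\sigma^5).
\end{align*}
\end{Res}

\Proof The function $\{\delta(f+Ge)-\psi\}^2$ differs from its Taylor polynomial of degree four by at most $C|e|^5$. For small $e$ this is Taylor's theorem, and for other $e$ it follows from boundedness. Put $e=\sigma\eps$. Independence gives
\begin{align*}
E(v^T\eps)(\eps^TA\eps)&=\sum_i\kappa_{3i}v_iA_{ii},\\
E(\eps^TA\eps)^2&=2\|A\|^2+(\tr A)^2+\sum_i\kappa_{4i}A_{ii}^2,\\
E(v^T\eps)\sum_{i,j,k}T_{ijk}\eps_i\eps_j\eps_k&=3\sum_{i,j}v_iT_{ijj}+\sum_i\kappa_{4i}v_iT_{iii}.
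\end{align*}
Now $A_{jj}=\frac12g_j^2\,(\partial^2\delta/\partial y_j^2)(f)$ and $z^T\nabla f_i=g_iv_i$. Hence $z^T\nabla A_{jj}=2\ell_jA_{jj}+3\sum_iv_iT_{ijj}$, and the formula follows. \done

To find $A$ for QL, take $y=f+Ge$ and write $\that=\theta+c_1+c_2+O(|e|^3)$, with $c_k$ of degree $k$ in $e$. The linear and quadratic terms of the estimating equation give $c_1=J^+e$ and
\[
J^TJc_2=\sum_i(Qe)_i(K_i-2J_iL_i^T)c_1-\tfrac12\sum_i(c_1^TK_ic_1)J_i.
\]
So $\psi(\that)$ is smooth, and its matrix $A_0$ is given by
\begin{equation}
\label{A0}
e^TA_0e=\tfrac12c_1^T\Big(\nabla^2\psi-\sum_iv_iK_i\Big)c_1+\sum_i(Qe)_i(z^TK_i-2v_iL_i^T)c_1.
\end{equation}
This form vanishes when $J^+e=0$, so $QA_0Q=0$. Let $a$ be the vector of diagonal entries of $A_0$. Let $Q^{(k)}$ be the matrix with entries $Q_{ij}^k$. For any vector $w$, the diagonal of $Q\diag(w)Q$ is $Q^{(2)}w$, and
\begin{equation}
\label{gram}
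\|Q\diag(w)Q\|^2=w^TQ^{(2)}w.
\end{equation}

The fitted residual vector is $Qe+O(|e|^2)$. The terms quadratic in $r$ in the other three equations are therefore added to $J^TJc_2$ with $r$ replaced by $Qe$. This gives $A=A_0+Q\diag(w)Q$, with $w$ as in Table~\ref{four}. For $g=f$ these expansions agree with those in \cite{ln}.

\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|} \hline
Method & Estimating equation & $w_i$\\ \hline
ML & $\sum_i(r_i+r_i^2-n^{-1}\sum_jr_j^2)J_i=0$ & $v_i-n^{-1}\sum_jv_j$\\ \hline
QL & $\sum_ir_iJ_i=0$ & $0$\\ \hline
WLS & $\sum_i(r_i+r_i^2)J_i=0$ & $v_i$\\ \hline
DWLS & $\sum_ir_i(1+r_i)^{-2}J_i=0$ & $-2v_i$\\ \hline
\end{tabular}
\end{center}
\caption{The four estimating equations and the vectors $w$}
\label{four}
\end{table}

The products $v_iA_{ii}$ are equal for replicates, and the sign of the skewness can be chosen freely at each design point. Result~\ref{risk} thus gives, for each of the four methods,
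\begin{equation}
\label{loss}
\Rbar=\sigma^2|v|^2+2\kappa\lambda\sigma^3+O(\sigma^4),\qquad
\lambda=\sum_i\big|v_i\,(a+Q^{(2)}w)_i\big|.
\end{equation}
If no $v_i$ is zero, then $\lambda>0$ whenever the leading bias $\sigma^2\tr A$ is nonzero. Section~\ref{example} shows that $\lambda$ can also be positive when that bias vanishes.

\subsection{The corrected quasi likelihood estimator}
\label{cql}

We use two conditions on the design.
\begin{itemize}
\item[(C1)] $Q^{(2)}$ is nonsingular on $\overline\Theta$.
\item[(C2)] The open set $\Theta_0=\{\theta\in\Theta: v_i(\theta)\ne0\text{ for all }i\}$ is dense in $\Theta$.
\end{itemize}
The $i$th row of $Q^{(2)}$ sums to $Q_{ii}$. By diagonal dominance, (C1) therefore holds if every leverage $1-Q_{ii}$ is below $1/2$. For an analytic model with connected $\Theta$, (C2) says that no observation has identically zero influence.

Under (C1), $Q^{(2)}$ is positive definite by (\ref{gram}), with smallest eigenvalue $\nu>0$ say, and so each $Q_{ii}>0$. By the Schur product theorem, $Q^{(3)}-\nu\diag(Q_{11},\dots,Q_{nn})$ is positive semidefinite. Hence $Q^{(3)}$ is also nonsingular. Define
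\[
\alpha=(Q^{(2)})^{-1}a,\qquad \delta_1=\psi(\that)-\sum_i\alpha_i(\that)\,\hat r_i^2,
\]
where the $\hat r_i$ are the residuals at $\that$. Let $b_j(\theta)$ be the coefficient $T_{jjj}$ of $\delta_1$, that is, $b_j=\frac16g_j^3\,(\partial^3\delta_1/\partial y_j^3)(f)$, and put $\beta=(Q^{(3)})^{-1}b$. The {\em corrected quasi likelihood} (CQL) estimator is
\begin{equation}
\label{star}
\delta^*=\psi(\that)-\sum_i\alpha_i(\that)\,\hat r_i^2-\sum_i\beta_i(\that)\,\hat r_i^3.
\end{equation}

The quadratic correction has familiar ingredients. It is a bias correction of the type given by Box \cite{box}, in which each error variance is estimated separately by the method of Hartley, Rao and Kiefer \cite{hrk} and Rao \cite{rao}. Quadratic forms with zero diagonal also underlie leave-out estimation \cite{kss}. The least variance needed to remove quadratic bias in moment models is studied in \cite{et}. In those works the removal of bias is a requirement. Here no such requirement is made, and the separate variance estimates are needed even though the variance function is correctly specified.

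\begin{Res}
\label{upper}
Assume (C1), and let
\[
B(\theta)=2\|A_0\|^2+2a^T(Q^{(2)})^{-1}a.
\]
Uniformly in $\theta\in\Theta$ and $F\in\cF$, the bias of $\delta^*$ is $O(\sigma^4)$ and
\[
R(\delta^*,F)=\sigma^2|v|^2+\sigma^4B+O(\sigma^5).
\]
\end{Res}

\Proof The estimator is smooth, with matrix $A^*=A_0-Q\diag(\alpha)Q$. The diagonal of $A^*$ is $a-Q^{(2)}\alpha=0$, and the vector of coefficients $T_{jjj}$ is $b-Q^{(3)}\beta=0$. The terms of degrees one, two and three in (\ref{taylor}) therefore have mean zero. Only $2\|A^*\|^2$ remains inside the braces in Result~\ref{risk}. Since $QA_0Q=0$, the two parts of $A^*$ are orthogonal, and (\ref{gram}) gives $2\|A^*\|^2=B$. \done

\section{Small sigma behaviour of arbitrary estimators}
\label{arbitrary}

\subsection{Optimality of CQL}

An arbitrary estimator need not have an expansion in powers of $\sigma$. The following identity takes the place of one. By a {\em weight function} on an open set $U$ we mean a nonnegative, infinitely differentiable function with compact support in $U$.

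\begin{Res}
\label{pyth}
Assume (C1), and let $U\subset\Theta_0$ be open. Let $\delta$ be any estimator such that
\begin{equation}
\label{H}
R(\delta,\Phi)\le\sigma^2|v|^2+O(\sigma^4),\qquad R(\delta,F)\le\sigma^2|v|^2+o(\sigma^3),
\end{equation}
uniformly over $\theta\in U$ and over the laws $F\in\cF$ that have continuous densities. Then, for every weight function $\pi$ on $U$,
\begin{equation}
\label{identity}
\int\pi\{R(\delta,\Phi)-R(\delta^*,\Phi)\}\,d\theta=\int\pi\,E_\Phi(\delta-\delta^*)^2\,d\theta+o(\sigma^4).
\end{equation}
\end{Res}

The proof is in the Appendix. Our main result follows from it.

\begin{Res}
\label{main}
Assume (C1) and (C2). Let $\delta$ be any estimator and $U$ any nonempty open subset of $\Theta$.
\begin{itemize}
\item[(a)] We have
\[
\limsup_{\sigma\to0}\ \sup_{\theta\in U}\ \frac{\Rbar(\delta)-\sigma^2|v|^2-\sigma^4B}{\sigma^4}\ \ge\ 0,
\]
and $\delta^*$ attains equality for every $U$.
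\item[(b)] If $\delta$ attains equality in (a), then $\int\pi E_\Phi(\delta-\delta^*)^2d\theta=o(\sigma^4)$ for every weight function $\pi$ on $U\cap\Theta_0$.
\item[(c)] Suppose that $R(\delta,\Phi)\le R(\delta^*,\Phi)-c\sigma^4$ on $U$, for some $c>0$ and all small $\sigma$. Then
\[
\limsup_{\sigma\to0}\ \sup_{\theta\in U}\ \sigma^{-3}\{\Rbar(\delta)-\sigma^2|v|^2\}>0.
\]
\item[(d)] The set of $\theta$ at which $\limsup_{\sigma\to0}\sigma^{-4}\{\Rbar(\delta)-\sigma^2|v|^2\}<B$ is a countable union of nowhere dense sets. If $\Rbar(\delta)\le\sigma^2|v|^2+O(\sigma^4)$ uniformly on $\Theta$, then its intersection with $\Theta_0$ also has Lebesgue measure zero.
\end{itemize}
\end{Res}

\Proof If the conclusion of (c) failed, (\ref{H}) would hold on the nonempty open set $U\cap\Theta_0$. The left side of (\ref{identity}) would be at most $-c\sigma^4\int\pi$, while the integral on the right is nonnegative. This contradiction proves (c). If the inequality in (a) failed, then by Result~\ref{upper} the hypothesis of (c) would hold and its conclusion would not. Equality for $\delta^*$ is Result~\ref{upper}. Under the hypothesis of (b), condition (\ref{H}) holds and the left side of (\ref{identity}) is at most $o(\sigma^4)$, which proves (b).

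For (d), let $S_k$ be the set of $\theta$ such that
\[
R(\delta,F)\le\sigma^2|v|^2+\sigma^4(B-1/k)
\]
for all $\sigma<1/k$ and all $F\in\cF$ with continuous densities. For such $F$, Fatou's lemma shows that $R(\delta,F)$ is lower semicontinuous in $\theta$, so $S_k$ is closed in $\Theta$. It has no interior, by Result~\ref{pyth} and the argument for (c). The set in (d) is contained in $\bigcup_kS_k$.

For the last assertion, let $D(\theta)$ be the upper limit of $\sigma^{-4}\{R(\delta,\Phi)-R(\delta^*,\Phi)\}$ along $\sigma=1/k$. These functions are uniformly bounded above for large $k$. Fatou's lemma and (\ref{identity}) give $\int\pi D\ge0$ for every weight function on $\Theta_0$. Hence $D\ge0$ almost everywhere on $\Theta_0$. \done

Part (c) says that a gain of order $\sigma^4$ under normal errors must be paid for at order $\sigma^3$ under other errors. Some exceptional set in (d) is unavoidable, since a constant estimator makes no error on a level set of $\psi$.

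\subsection{Role of the assumptions}
\label{role}

The next result shows that slightly more knowledge about the errors, or the failure of (C2), restores the classical situation. No finite function can then take the place of $B$.

\begin{Res}
\label{sharp}
Assume (C1), and fix $\theta_0\in\Theta$ and $c>0$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] the estimator is allowed to depend on $\sigma$;
\item[(ii)] $\cF$ is restricted to laws with $\kappa_{3j}=0$, for one given $j$;
\item[(iii)] some $v_j$ vanishes on a neighbourhood of $\theta_0$;
\item[(iv)] $\cF$ is restricted to identically distributed errors, and $v_j(\theta_0)\ne v_k(\theta_0)$ for some $j,k$.
\end{itemize}
Then some estimator has $\Rbar\le\sigma^2|v|^2-c\sigma^4$ on a neighbourhood of $\theta_0$, for all small $\sigma$.
\end{Res}

\Proof Choose a smooth function $\varphi$, supported close to $\theta_0$, with $\varphi(\theta_0)=0$ and $B+2z^T\nabla\varphi<-c$ at $\theta_0$. In case (i) use $\delta^*+\sigma^2\varphi(\that)$. Since $E\{(\delta^*-\psi)\varphi(\that)\}=\sigma^2z^T\nabla\varphi+O(\sigma^3)$, its mean squared error is
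\[
\sigma^2|v|^2+\sigma^4(B+2z^T\nabla\varphi+\varphi^2)+O(\sigma^5).
\]
In cases (ii) and (iii), let $m$ be the $j$th unit vector. In case (iv), let $m_j=v_k/(v_k-v_j)$, $m_k=1-m_j$ and $m_i=0$ otherwise. Repeat the construction of $\delta^*$ with $a-\varphi m$ in place of $a$. The resulting estimator has $A_{ii}=\varphi m_i$, $\tr A=\varphi$ and $T_{iii}=0$. In each case the $\sigma^3$ term of Result~\ref{risk} vanishes. The coefficient of $\sigma^4$ equals $B+2z^T\nabla\varphi$ at $\theta_0$, and it is continuous in $\theta$ uniformly in $F$. \done

Condition (C1) allows us to solve $Q^{(2)}\alpha=a$. When this equation has no solution, no other construction can succeed.

\begin{Res}
\label{singular}
Let $U\subset\Theta_0$ be a nonempty open set on which $Q^{(2)}$ has constant rank and $a$ lies outside its range. Then no estimator satisfies $\Rbar(\delta)\le\sigma^2|v|^2+O(\sigma^4)$ uniformly on $U$.
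\end{Res}

This is also proved in the Appendix.

\section{Large sample behaviour of the estimators}
\label{large}

The normal approximations for WLS and DWLS in \cite{ln} require $\sigma\sqrt n$ to stay bounded. The correction in (\ref{star}) brings no such restriction.

\begin{Res}
\label{largen}
Let $n\to\infty$. Suppose that $f_i$, $g_i$, $1/g_i$ and each of their derivatives are bounded on $\overline\Theta$ uniformly in $i$, and that the eigenvalues of $J^TJ/n$ are bounded away from zero there. Then (C1) holds for large $n$. For fixed $\sigma$, the two sums in (\ref{star}), evaluated at any $\that\in\Theta$, are $O_p(1/n)$. Up to terms of order $n^{-2}$, the coefficient $\lambda$ in (\ref{loss}) is
\[
0\ \text{ for QL},\qquad\text{at most }|v|^2\ \text{ for ML},\qquad |v|^2\ \text{ for WLS},\qquad 2|v|^2\ \text{ for DWLS},
\]
where $|v|^2$ is of exact order $1/n$.
\end{Res}

\Proof The entries of $I-Q$, $J^+$, $z$ and $v$ are $O(1/n)$, and so are their derivatives. Hence $Q^{(2)}-I$, $Q^{(3)}-I$ and their derivatives are $O(1/n)$ in the maximum row sum norm, which gives (C1). By (\ref{A0}), the $a_j$ and their derivatives are $O(n^{-2})$. The same then holds for the $\alpha_j$. It also follows that $\lambda=\sum_i|v_iw_i|+O(n^{-2})$. This yields the four values, that for ML by the Cauchy--Schwarz inequality.

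To bound $b_j$, start from $y=f$ and add $sg_j$ to the $j$th coordinate. The QL equation, divided by $n$, depends on $s$ only through $s/n$ and has uniformly bounded derivatives. The $k$th derivative of $\that$ at $s=0$ is therefore $O(n^{-k})$. So the coefficients of $s$ and $s^2$ are $O(1)$ and $O(n^{-1})$ in $\hat r_j$, and are $O(n^{-1})$ and $O(n^{-2})$ in every other residual. The coefficient of $s^3$ in $\delta_1$ is thus $O(n^{-3})$, and so is each $\beta_j$. Finally $|\hat r_i|\le C(1+\sigma|\eps_i|)$, which bounds the two sums. \done

In large samples, then, QL is the best of the four methods by the criterion (\ref{loss}) and DWLS is the worst, while CQL has the same limiting distribution as QL.

\section{Worked examples}
\label{example}

Consider first two groups of $m\ge3$ replicates with proportional errors and means $\theta_1$ and $\theta_2$, and let $\psi=\log(\theta_1/\theta_2)$. Here $v_i=\pm1/m$, $a=-v/(2m)$ and $Q^{(2)}v=(1-1/m)v$. All four methods have $\tr A=0$, so neither the leading variance nor the leading bias separates them. By (\ref{loss}), however,
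\[
\Rbar=\frac{2\sigma^2}{m}\{1+c\,\kappa\sigma+O(\sigma^2)\},
\]
with $c=1/m$ for QL, $c=2-3/m$ for ML and WLS, and $c=4-3/m$ for DWLS. The CQL estimator is the difference between the values, in the two groups, of
\[
\log\bar y+\frac{\sum_i\hat r_i^2}{2m(m-1)}+\frac{2\sum_i\hat r_i^3}{3m(m-1)(m-2)},\qquad \hat r_i=\frac{y_i}{\bar y}-1.
\]
It has $c=0$ and $B=1/\{m(m-1)\}$.

We turn to the partial bleach method, the application considered in \cite{ln}. Two data sets with proportional errors have mean curves
\[
f^{(1)}(x)=\theta_1\{1-e^{-(x+\theta_2)/\theta_3}\},\qquad
f^{(2)}(x)=\theta_4\{1-e^{-(x+\theta_5)/\theta_6}\}.
\]
The target is the dose $\gamma$ at which the curves meet; the equivalent dose is $|\gamma|$. Take any point with positive coordinates at which the mean responses are positive and the curves cross with different slopes. Let $\Theta$ be a sufficiently small ball around it.

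\begin{Res}
\label{bleach}
Suppose that each curve has four distinct doses measured at least twice each, or has seven distinct doses. Then (C1) and (C2) hold for $\psi=\gamma$, so that CQL is best in the sense of Result~\ref{main}. If the two curves have error scales $\sigma$ and $\tau\sigma$, the same function of the data is best for every fixed $\tau>0$.
\end{Res}

\Proof The three partial derivatives of $f^{(1)}(x)$ span the functions $1$, $e^{-x/\theta_3}$ and $xe^{-x/\theta_3}$. By Rolle's theorem a nontrivial combination of these has at most two zeros. Rows of $J$ at three distinct doses of this curve are therefore linearly independent, and the same holds for the second curve.

Suppose that $Q^{(2)}w=0$. By (\ref{gram}), $\sum_jw_js_js_j'=0$ for all $s,s'$ in the null space of $J^T$. Given $i$, the design allows us to choose two disjoint triples of other observations on the same curve, each triple having three distinct doses. Each triple, together with $i$, supports a null vector of $J^T$ with $i$th entry 1. Using these two vectors gives $w_i=0$. This proves (C1).

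For $i$ on the first curve, $v_i$ is a nonzero multiple of $\nabla f^{(1)}(x_i)^TW\nabla f^{(1)}(\gamma)$. Here the gradients are taken in $(\theta_1,\theta_2,\theta_3)$, and $W$ is positive definite and depends only on these three parameters. With these fixed, the expression vanishes for at most two values of $\gamma$. Since $\partial\gamma/\partial\theta_5\ne0$, the zero set of $v_i$ has no interior. The second curve is treated in the same way, and (C2) follows.

Finally, multiply $g_i$ by $\tau$ on the second curve. This leaves $\that$ and $Q$ unchanged and rescales the $\hat r_i$ and $v_i$ by constants. Among estimators of the form (\ref{star}), $\delta^*$ is characterized by $\partial^2\delta/\partial y_i^2=\partial^3\delta/\partial y_i^3=0$ for all $i$ at the points $y=f(\theta)$. Neither the form nor these equations involve $\tau$. \done

The choice between a common $\sigma$ and separate ones, discussed in \cite{ln}, therefore has no effect on the best estimator.

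\section{Concluding remarks and Discussion}
\label{conclude}

We have shown that the small $\sigma$ limit singles out one estimator from the class of all estimators, provided that both the scale and the shape of the errors are treated as unknown. The constant $M$ enters neither $\delta^*$ nor $B$. The lower bound uses only laws whose density ratio to $\Phi$ is uniformly as close to 1 as we please, so that any fixed amount of doubt about normality leads to the same estimator. Since $\delta^*$ is linear in $\psi$, applying it to the coordinates of $\theta$ gives a vector estimator that is best for every linear combination satisfying (C2).

The optimality concerns the worst case over error distributions. At a particular distribution, the normal included, other estimators can do better. The results are also asymptotic, and we have not studied numerically how small $\sigma$ must be in a given design. We have not treated designs for which $Q^{(2)}$ is singular but $Q^{(2)}\alpha=a$ can be solved, and we make no claim about terms beyond $\sigma^4$.

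\section*{Appendix}

Here we prove Results~\ref{pyth} and~\ref{singular}. Let $U\subset\Theta_0$ be open and let $\delta$ satisfy (\ref{H}) on $U$. Let $\delta_0$ be any smooth estimator, with matrix $A$. Expectations without a subscript are taken under $\Phi$, unmarked integrals are with respect to $\theta$, and limits are taken as $\sigma\to0$. Put $H_2(x)=x^2-1$, $H_3(x)=x^3-3x$ and
\[
u=v^T\eps,\qquad d=d_\sigma(\theta,\eps)=\sigma^{-2}(\delta-\delta_0)(f+\sigma G\eps).
\]
By (\ref{H}), $Ed^2=O(\sigma^{-2})$ uniformly on $U$. This justifies each use of Fubini's theorem below.

\medskip
\noindent{\em Step 1: Integration by parts.} This is the device behind the van Trees inequality \cite{gl} and the Bayes risk expansions of \cite{bl}, applied to a vector field that depends on the data. Let $\xi(\theta,\eps)\in\mathbb{R}^p$ be a polynomial in $\eps$ with coefficients in $C_c^\infty(U)$. Writing $\partial_i=\partial/\partial\eps_i$, define
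\[
\cD_0\xi=\sum_i(\eps_i-\partial_i)(J\xi)_i,\qquad
\cD_1\xi=\dv_\theta\xi+\sum_i\{H_2(\eps_i)-\eps_i\partial_i\}(L\xi)_i.
\]
Let $p_{\theta,\sigma}(y)$ be the density of $y$ under $\Phi$. For fixed $y$, with $\eps_i=(y_i-f_i)/(\sigma g_i)$, we have
\[
\nabla\eps_i=-\sigma^{-1}J_i-\eps_iL_i,\qquad
\nabla\log p_{\theta,\sigma}=\sum_i\{\sigma^{-1}\eps_iJ_i+H_2(\eps_i)L_i\}.
\]
The divergence of $\xi p_{\theta,\sigma}$ in $\theta$, at fixed $y$, is therefore $(\sigma^{-1}\cD_0\xi+\cD_1\xi)p_{\theta,\sigma}$. Its integral over $\theta$ is zero. Multiplying by $(\delta-\delta_0)(y)$ and integrating over $y$ gives
\begin{equation}
\label{parts}
\int E(d\,\cD_0\xi)=-\sigma\int E(d\,\cD_1\xi).
\end{equation}

\medskip
\noindent{\em Step 2: The size of $d$.} We have
\[
\sigma^{-4}\{R(\delta,\Phi)-R(\delta_0,\Phi)\}=Ed^2+2\sigma^{-2}E\{d(\delta_0-\psi)\},
\]
and $\delta_0-\psi=\sigma u+\sigma^2\eps^TA\eps+O(\sigma^3|\eps|^3)$ for all $\eps$. Let $\pi$ be a weight function on $U$, and apply (\ref{parts}) with $\xi=\pi z$, for which $\cD_0\xi=\pi u$. We obtain
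\begin{align}
\sigma^{-4}\int\pi\{R(\delta,\Phi)-R(\delta_0,\Phi)\}={}&\int\pi Ed^2-2\int\dv(\pi z)\,Ed\nonumber\\
&+2\int\pi E\Big[d\Big\{\eps^TA\eps-\sum_i\ell_iH_2(\eps_i)\Big\}\Big]\nonumber\\
&+O(\sigma)\int\pi(Ed^2)^{1/2}.
\label{expand}
\end{align}
Take $\pi=\chi^2$ with $\chi\in C_c^\infty(U)$, and put $X^2=\int\chi^2Ed^2$. Since $|\dv(\pi z)|\le C|\chi|$, the Cauchy--Schwarz inequality shows that the right side of (\ref{expand}) is at least $X^2-CX$. The left side is bounded above, by (\ref{H}) and Result~\ref{risk}. Hence $X=O(1)$. As $\chi$ is arbitrary,
\begin{equation}
\label{bounded}
\int_{U'}Ed^2=O(1)\quad\text{for every compact }U'\subset U.
\end{equation}
In particular, both sides of (\ref{expand}) are $O(1)$ for every weight function.

Let $S(\theta,\eps)$ be a polynomial in $\eps$ with coefficients in $C^\infty(U)$. Call $S$ {\em negligible} if $\int\rho E(dS)\to0$ for every $\rho\in C_c^\infty(U)$. Sums of negligible polynomials are negligible, and so are their multiples by smooth functions of $\theta$. Since $\cD_0(\rho\xi)=\rho\cD_0\xi$, (\ref{parts}) and (\ref{bounded}) show that $\cD_0\xi$ is negligible whenever $\xi$ has smooth coefficients. We need two cases.
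\begin{itemize}
\item[(N1)] $uH_3(\eps_i)-3v_iH_2(\eps_i)$ is negligible. Take $\xi=zH_3(\eps_i)$.
\item[(N2)] If $N(\theta)$ is smooth and symmetric with $QNQ=0$, then $\eps^TN\eps-\tr N$ is negligible. Take $\xi=J^+N(I+Q)\eps$, and note that the symmetric part of $(I-Q)N(I+Q)$ is $N$.
\end{itemize}

\medskip
\noindent{\em Step 3: The effect of unknown skewness.} Let $\mathcal I$ be the set of all observations at one design point. We show that
\begin{equation}
\label{skew}
\int\rho\sum_{i\in\mathcal I}\big[E\{dH_2(\eps_i)\}+2A_{ii}\big]\to0\qquad\text{for every }\rho\in C_c^\infty(U).
\end{equation}
Define $q$ by $\delta-\psi=\sigma u+\sigma^2q$, so that $q=d+\eps^TA\eps+O(\sigma|\eps|^3)$, and put $Y=2uq+\sigma q^2$. Since $E_Fu^2=|v|^2$ for every $F\in\cF$,
\[
E_FY=\sigma^{-3}\{R(\delta,F)-\sigma^2|v|^2\}.
\]
By (\ref{H}) there is a function $\omega(\sigma)\to0$ such that $E_FY\le\omega(\sigma)$ on $U$, for all $F\in\cF$ with continuous densities. By Step 2, for every weight function $\pi$,
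\begin{equation}
\label{Y}
\int\pi Eq^2=O(1),\qquad\int\pi E|Y|=O(1),\qquad\int\pi EY=O(\sigma).
\end{equation}

Let $h$ be a continuous odd function with compact support and $E\{\eps_1h(\eps_1)\}=0$. For small $\eta>0$, the two laws with densities $\prod_{i\in\mathcal I}\{1\pm\eta h(\eps_i)\}$ relative to $\Phi$ belong to $\cF$. Applying $E_FY\le\omega(\sigma)$ to both and expanding the products gives, at each $\theta\in U$,
\[
\eta\,\Big|E\Big\{Y\sum_{i\in\mathcal I}h(\eps_i)\Big\}\Big|\le\omega(\sigma)-EY+C_h\eta^2E|Y|.
\]
Integrate against $\pi$, divide by $\eta$, and let first $\sigma$ and then $\eta$ tend to zero. By (\ref{Y}),
\begin{equation}
\label{h}
\int\pi\,\Big|E\Big\{uq\sum_{i\in\mathcal I}h(\eps_i)\Big\}\Big|\to0.
\end{equation}
Such functions $h$ approximate $H_3$ in $L^4(\Phi)$. To see this, cut $H_3$ off symmetrically far from the origin, and restore orthogonality to $\eps_1$ with a small multiple of a fixed odd function of compact support. By H\"older's inequality and (\ref{Y}), (\ref{h}) therefore holds with $H_3$ in place of $h$.

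Now $E\{u\,\eps^TA\eps\,H_3(\eps_i)\}=6v_iA_{ii}$. Together with (N1), this gives
\[
\int\rho\sum_{i\in\mathcal I}3v_i\big[E\{dH_2(\eps_i)\}+2A_{ii}\big]\to0
\]
for every $\rho\in C_c^\infty(U)$. The $v_i$ with $i\in\mathcal I$ are equal, and they do not vanish on $U$. Absorbing their common value into $\rho$ proves (\ref{skew}).

\medskip
\noindent{\em Step 4: The effect of unknown scale.} Assume (C1) and take $\delta_0=\delta^*$, so that $A_{ii}=0$. By (\ref{skew}), each sum $\sum_{i\in\mathcal I}H_2(\eps_i)$ is negligible, and hence so is $\sum_{i=1}^nH_2(\eps_i)$. We claim that the constant 1 is negligible. For $\rho\in C_c^\infty(U)$ put
\[
\mu(\sigma)=\int\rho E(\delta-\delta^*)=\sigma^2\int\rho Ed.
\]
The function $\delta-\delta^*$ does not involve $\sigma$, and $\partial\log p_{\theta,\sigma}/\partial\sigma=\sigma^{-1}\sum_iH_2(\eps_i)$. For $0<\sigma'<\sigma$ it follows that
\[
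\mu(\sigma)-\mu(\sigma')=\int_{\sigma'}^{\sigma}s\Big[\int\rho E\Big\{d_s\sum_iH_2(\eps_i)\Big\}\Big]\,ds.
\]
The quantity in square brackets tends to zero with $s$. By (\ref{bounded}), $\mu(\sigma')\to0$ as $\sigma'\to0$. Hence $\mu(\sigma)=o(\sigma^2)$, which is the claim.

\medskip
\noindent{\em Step 5: Proof of Result~\ref{pyth}.} Interchanging two replicates leaves $a$, $\ell$ and $Q^{(2)}$ unchanged. So $\alpha_i$ and $\ell_i$ are equal for replicates, and by Step 4 both $\sum_i\alpha_iH_2(\eps_i)$ and $\sum_i\ell_iH_2(\eps_i)$ are negligible. The matrix $N=A^*+\diag(\alpha)$ satisfies $QNQ=0$ and $\tr N=\sum_i\alpha_i$. By (N2), $\eps^TA^*\eps+\sum_i\alpha_iH_2(\eps_i)$ is negligible, and therefore so is $\eps^TA^*\eps$.

Thus the third term on the right of (\ref{expand}) tends to zero. The second tends to zero by Step 4, and the fourth by (\ref{bounded}). What remains is (\ref{identity}). \done

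\noindent{\em Step 6: Proof of Result~\ref{singular}.} An estimator with the stated property would satisfy (\ref{H}). Steps 1 to 3 did not use (C1), so we may apply them with $\delta_0=\psi(\that)$, for which $A_{ii}=a_i$. Let $k(\theta)$ be the orthogonal projection of $a$ on the null space of $Q^{(2)}$. It is smooth and nonzero on $U$, and its entries are equal for replicates. By (\ref{gram}), $Q\diag(k)Q=0$, so (N2) shows that $\sum_ik_iH_2(\eps_i)$ is negligible. Apply (\ref{skew}) at each design point with $\rho k_i$ in place of $\rho$, and add. This gives $\int\rho\,k^Ta=0$ for every $\rho\in C_c^\infty(U)$, which is impossible because $k^Ta=|k|^2>0$. \done

\end{document}
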